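# Which Wavelets Have Closed-Form Poisson *p*-Values?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet-domain tests on Poisson counts need the null law of a coefficient. For the Haar wavelet this law is given by Bessel functions, and Haar has been believed to be the only wavelet with such a formula. We prove that a filter has closed-form *p*-values if and only if its nonzero taps all have the same modulus. For every filter with rational taps, we determine the least order of differential equations, linear or not, whose successive solution yields a *p*-value. This order is 1 for Haar, 8 for the biorthogonal Haar (Bi-Haar) filter, and 64 for its diagonal band in two dimensions. The proof shows, with no genericity assumption, that the differential Galois group of the null law contains a special linear or symplectic group. For incommensurable taps, the tail probabilities at all but countably many thresholds satisfy no algebraic differential equation. We also show that generalized hypergeometric functions of algebraic arguments cannot express the Bi-Haar law.

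## 1. Introduction

Many denoisers for photon-count data test wavelet coefficients one at a time. A coefficient has the form $d=\sum_i g_iv_i$, where $g$ is a finite filter and the counts $v_i$ are independent Poisson variables. The test needs $\Pr(d\ge t)$ under the null hypothesis, as a function of the background intensity $\lambda$.

For Haar, the point probabilities are Bessel functions [1] and the tails are non-central chi-square probabilities [2]. For other wavelets, the law is computed numerically [3] or approximated [4]. Zhang, Fadili, Starck and Digel [5] remark that they know of no wavelet besides Haar with a closed-form law. This is why they test Bi-Haar coefficients against Haar thresholds. Whether a formula for Bi-Haar is impossible, or merely unknown, does not seem to have been asked.

Such questions belong to differential Galois theory. Singer [6] characterized the linear equations that can be solved through second-order ones. Freitag, Jimenez and Nagloo [7] obtained obstructions that also allow nonlinear equations. These criteria require knowing the Galois group.

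Here the functions are integrals of $e^{\lambda f(z)}$, where $f$ is a Laurent polynomial. Katz [8] developed general methods for the groups of such integrals. Fresán and Jossen [9] treated quartic polynomial phases with non-collinear critical values, and so found the first non-hypergeometric $E$-function. The results of this kind known to us concern special families or assume some general position of $f$. A filter cannot be chosen generically: the Bi-Haar phase is a composite function, and 14 of its 16 critical values coincide in pairs.

In this paper, positivity of the Poisson intensities takes the place of general position. This lets us treat every filter with commensurable taps and gives an exact formula for the complexity of its law. A separate argument handles all other filters.

Section 2 defines closed forms and states the results. Section 3 applies them to particular filters, and Section 4 concludes. The longer proofs are in the appendices.

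## 2. Closed forms in the wavelet domain

Let $v_i\sim\mathcal P(\beta_i\lambda)$, where the weights $\beta_i>0$ are fixed. A flat background has $\beta_i=1$. Grouping equal taps gives

$$d=\sum_k kX_k,\qquad X_k\sim\mathcal P(c_k\lambda)\ \text{independent},\qquad c_k=\sum_{i:\,g_i=k}\beta_i,$$

where $k$ runs over the nonzero tap values. We assume $g\ne0$ and work under the null hypothesis $\sum_k kc_k=0$. In particular, both signs occur among the taps.

### 2.1. The order of a formula

Let $F$ be an analytic function of $\lambda$. Consider towers

$$\mathbb C(\lambda)=K_0\subset K_1\subset\dots\subset K_J,\qquad F\in K_J, \tag{1}$$

of fields of meromorphic functions on some disc, each closed under differentiation. We say that (1) has *steps at most $r$* if every $K_i/K_{i-1}$ has transcendence degree at most $r$. A step may thus solve any algebraic differential equation of order at most $r$ whose coefficients have already been constructed.

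Let $\kappa(F)$ be the least possible $r$, with $\kappa(F)=\infty$ if there is none. This is essentially the notion of reducibility studied in [7]. We say that $F$ has a **closed form** if $\kappa(F)\le1$.

This definition is generous. It permits algebraic operations, exponentials, derivatives, integrals and composition. It also permits solving any second-order linear equation, because $y'/y$ satisfies a Riccati equation. It therefore covers every finite formula built from elementary, Bessel, Airy, Kummer, Gauss hypergeometric, incomplete gamma and elliptic functions. The Haar formulas of [1,2] are closed forms in this sense.

### 2.2. Commensurable taps

Suppose that all ratios of nonzero taps are rational. Rescale the taps to be integers with greatest common divisor 1. Let $a$ be the largest tap and $-b$ the smallest. Define the *symbol* $f$ and the point probabilities $y_n$ by

$$f(z)=\sum_k c_k(z^k-1),\qquad y_n(\lambda)=\Pr(d=n)=\frac1{2\pi i}\oint_{|z|=1}z^{-n-1}e^{\lambda f(z)}\,\mathrm dz .$$

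Let $m$ be the largest degree of a complex polynomial $P$ such that $f=P(u)$ for some Laurent polynomial $u$. Comparing pole orders shows that $m$ divides $a$ and $b$. Put

$$\rho=a+b-m+1 .$$

Let $M$ be the $\mathbb C(\lambda)$-span of the $y_n$. It is a differential module, because $y_n'=\sum_kc_k(y_{n-k}-y_n)$. Appendix A determines its structure.

**Proposition 1.** *The module $M$ is simple and has dimension $\rho$. The derived Lie algebra of its differential Galois group is $\mathfrak{sl}_\rho$ or $\mathfrak{sp}_\rho$, in the standard representation.*

Our main result follows from this (proof in Appendix B).

**Proposition 2.** *Let $F$ be any of the functions $\Pr(d=n)$ with $n\in\mathbb Z$, $\Pr(d\ge t)$ with $t\in\mathbb R$, or $\Pr(|d|\ge t)$ with $t>0$. Then*

$$\kappa(F)=a+b-m. \tag{2}$$

*Moreover, the elements of any basis of $M$ are algebraically independent over $\mathbb C(\lambda)$.*

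Since $m\le\min(a,b)$, we always have $\kappa(F)\ge\max(a,b)$. For an antisymmetric filter on a flat background, $f$ is a polynomial of degree $a$ in $z+z^{-1}$. In that case **$\kappa(F)$ equals the largest integer tap**.

### 2.3. Incommensurable taps

If two taps have an irrational ratio, the attainable values of $d$ are dense in $\mathbb R$. Write $F_t(\lambda)=\Pr(d\ge t)$. The following is proved in Appendix C.

**Proposition 3.** *Suppose that the taps are incommensurable.*

1. *For all but countably many $t$, the function $F_t$ satisfies no algebraic differential equation over $\mathbb C(\lambda)$. Hence $\kappa(F_t)=\infty$.*
2. *For an integer $B$, let $Z_B$ be the set of $t$ such that $Q(\lambda,F_t,\dots,F_t^{(B)})=0$ for some nonzero polynomial $Q$ of degree at most $B$. Then $Z_B$ is nowhere dense.*

Part 2 excludes equations of bounded size with coefficients depending on $t$, even if they need only hold at the attainable thresholds in some interval.

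### 2.4. Generalized hypergeometric functions

One might also accept higher hypergeometric functions as formulas. For example, the filter $[-1,2,-1]$ on a flat background has $y_0=e^{-3\lambda}\,{}_0F_2(;\tfrac12,1;\lambda^3)$. Appendix D shows that this does not help for Bi-Haar.

**Proposition 4.** *Let $K$ be the differential field generated over $\mathbb C(\lambda)$ by finitely many algebraic functions and finitely many functions ${}_pF_q(x(\lambda))$, with $p\le q+1$ and $x$ algebraic. Suppose that a function $F$ of Proposition 2 lies in a tower that starts from $K$ and has steps at most $a+b-m-1$. Then all ratios of nonzero differences of critical values of $f$ lie in a cyclotomic field.*

*This condition fails for the Bi-Haar filter on a flat background.*

### 2.5. Summary: a characterization of Haar

**Corollary 5.** *The function $\Pr(d\ge t)$ has a closed form for every real $t$ if and only if the nonzero taps all have the same modulus. In that case $d$ has the Haar law, up to scaling $d$ and $\lambda$.*

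*On a flat background, a real two-channel orthonormal wavelet filter bank with finite filters has this property at every scale only if it is Haar, up to signs, shifts and an odd spacing of its two taps.*

*Proof.* Proposition 3 excludes incommensurable taps. By (2), the remaining filters have closed forms exactly when $a=b=1$. The null hypothesis then gives $c_1=c_{-1}$.

Now let $(h,g)$ be an orthonormal bank with this property, and let $g$ have $L$ nonzero taps. Since $h$ is the alternating flip of $g$, the nonzero taps of both have modulus $L^{-1/2}$. The filter at scale $j$ is

$$h(z)h(z^2)\cdots h(z^{2^{j-2}})\,g(z^{2^{j-1}}).$$

It has unit norm, and its leading tap has modulus $L^{-j/2}$. It must therefore have $L^j$ nonzero taps. Its length is $O(2^j)$, so $L\le2$, and the zero-sum condition gives $L=2$. Orthogonality to even shifts makes the spacing odd. ∎

## 3. Results

### 3.1. Filters in common use

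Up to normalization, the Bi-Haar analysis filter of [5] is $[1,1,-8,8,-1,-1]$. Its symbol is

$$f(z)=z^8+z^{-8}+2(z+z^{-1})-6. \tag{3}$$

Changing the scale only rescales $\lambda$. Table 1 evaluates (2) for this and other filters.

**Table 1.** Exact order $\kappa$ of the *p*-values on a flat background.

| Filter | $a$ | $b$ | $m$ | $\kappa$ |
|---|---|---|---|---|
| Haar, any scale and dimension | 1 | 1 | 1 | **1** |
| $[-1,2,-1]$ | 2 | 1 | 1 | **2** |
| Bi-Haar, 1D, any scale | 8 | 8 | 8 | **8** |
| $B_3$-spline detail $[-1,-4,10,-4,-1]$ | 10 | 4 | 1 | **13** |
| Bi-Haar, 2D diagonal band | 64 | 64 | 64 | **64** |
| Bi-Haar, 2D+1D, high-pass on all three axes | 512 | 512 | 512 | **512** |

Only the fourth row needs comment. If $m=2$, completing the square gives $f+\text{const}=u^2$, where $u$ has a double pole at 0. Expansion at infinity gives $u=\pm z^5+O(z^{-5})$, which has no $z^{-2}$ term. Hence $m=1$.

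For Bi-Haar, any 16 consecutive $y_n$ span $M$ (see A.2), and $y_{-n}=y_n$. Thus $y_0,\dots,y_8$ form a basis. All point probabilities are $\mathbb C(\lambda)$-linear combinations of these nine, and the nine satisfy no algebraic relation over $\mathbb C(\lambda)$.

### 3.2. A four-tap filter with closed-form point probabilities

The remark in [5] is phrased in terms of point probabilities. For commensurable taps, Proposition 2 makes no distinction between these and tails. For incommensurable taps the distinction matters. Take

$$g=2^{-3/2}\,[\,1+\sqrt2,\ -1,\ 1-\sqrt2,\ -1\,].$$

This filter has zero sum and unit norm, and it is orthogonal to its shift by two. It is therefore the high-pass filter of an orthonormal bank. On a flat background,

$$2^{3/2}d=(Y_1+Y_2-Y_3)+\sqrt2\,(Y_1-Y_2),$$

where $Y_1,Y_2\sim\mathcal P(\lambda)$ and $Y_3\sim\mathcal P(2\lambda)$ are independent. Every point probability is $e^{-4\lambda}$ times a monomial in $\lambda$ times one of the series

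$$S_{i,j,l}(x)=\sum_{k\in\mathbb Z}\frac{x^k}{(k+i)!\,(k+j)!\,(2k+l)!},\qquad x=4\lambda^4,$$

where $1/n!=0$ for $n<0$. The classical series for the Kelvin functions gives

$$S_{0,0,0}(4\lambda^4)=\operatorname{ber}^2(2\sqrt2\lambda)+\operatorname{bei}^2(2\sqrt2\lambda).$$

The operators $x\partial_x+i$, $x\partial_x+j$ and $2x\partial_x+l$ lower the respective index by one. Every $S_{i,j,l}$ is therefore obtained from $S_{0,0,0}$ by derivatives and quadratures.

So all point probabilities of this filter have closed forms. By Proposition 3, all but countably many of its tails nevertheless satisfy no algebraic differential equation.

## 4. Conclusion

The Haar law is the only null law of a finite filter whose tail probabilities all have closed forms. For commensurable taps, the complexity of each *p*-value is exactly $a+b-m$. These results concern formulas and place no limit on numerical evaluation.

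For incommensurable taps, we have not determined the countable exceptional set in Proposition 3. It can be nonempty: the filter $[1,\sqrt2,-\sqrt2,-1]$ has $F_0=\frac12\big(1+e^{-4\lambda}I_0(2\lambda)^2\big)$.

## Appendix A. Proof of Proposition 1

We use standard Picard–Vessiot theory [10], together with the following form of the theorem of Kazhdan–Margulis, Gabber and Beukers–Heckman [8, Theorem 1.4].

**Fact.** *If a Lie algebra $\mathfrak h\subset\mathfrak{gl}(W)$ acts irreducibly on a finite-dimensional complex space $W$ and contains a square-zero map of rank one, then $[\mathfrak h,\mathfrak h]$ is $\mathfrak{sl}(W)$, or $\mathfrak{sp}(W)$ for some symplectic form.*

Combining irreducibility of a Fourier transform with a local pseudoreflection is Katz's method [8]. The work here is to identify the irreducible part for every filter.

Put $N=a+b$, and let $D=\frac1{f'(z)}\frac{\mathrm d}{\mathrm dz}$ act on $\mathbb C(z)$.

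### A.1. The roots of $f(z)=w$

**Lemma 6.** *There is a decomposition $f=P(u)$ with $\deg P=m$ and the following property. Let $E$ be the kernel of the trace from $\mathbb C(z)$ to $\mathbb C(u)$. For every nonzero $\varphi\in E$, the functions $\varphi,D\varphi,D^2\varphi,\dots$ span $E$ over $\mathbb C(f)$.*

The space $V$ in the proof comes from work on the Laurent moment problem [11], where examples show that it need not correspond to a decomposition of $f$. Positivity rules out those examples. The collision of roots used for this is familiar from lattice-path enumeration [12].

*Proof.* For large real $w$, let $z_1(w),\dots,z_N(w)$ be the roots of $f(z)=w$. Let $\Pi$ be their monodromy group, which is transitive. Let $I$ index the $b$ roots that tend to 0 as $w\to\infty$. Define

$$\delta=\mathbf 1_I-\tfrac bN\mathbf 1\in\mathbb C^N,\qquad V=\operatorname{span}(\Pi\delta).$$

*The space $V$ is irreducible.* The loop around infinity has two cycles, namely $I$ and its complement. Vectors in $V$ have sum zero, so those fixed by this loop are the multiples of $\delta$. Suppose that $V$ split into two nonzero invariant summands. Both components of $\delta$ would be fixed by the loop, and both would be nonzero because $\delta$ generates $V$. This is impossible, and Maschke's theorem gives irreducibility.

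*The space $V$ contains some $e_j-e_i$ with $i\ne j$.* On the unit circle we have $\operatorname{Re}f\le0$. Equality holds only at $z=1$, because the taps have greatest common divisor 1. Thus no root crosses the circle while $\operatorname{Re}w>0$.

At $w=0$, the only root on the circle is $z=1$. It is double, since $f'(1)=0$ and $f''(1)=\sum k^2c_k>0$. At a small $w=\varepsilon>0$, it splits into two real roots on opposite sides of the circle.

Move $w$ to $\varepsilon$ within the right half-plane, avoiding critical values. Go once around 0 and return along the same path. This exchanges those two roots and leaves every other root on its own side of the circle. The resulting permutation $\gamma$ satisfies $\gamma\delta-\delta=e_j-e_i$.

*The decomposition.* Write $i\sim j$ when $e_i-e_j\in V$. This is a $\Pi$-invariant equivalence relation, with $m'$ classes, say. By irreducibility, these differences span $V$. Hence $V$ consists of the vectors with sum zero on every class, and $\dim V=N-m'$.

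By the Galois correspondence and Lüroth's theorem, $f=P(u)$ for rational functions $P,u$ such that $\deg P=m'$ and $u(z_i)\equiv u(z_j)$ exactly when $i\sim j$. Since $\delta\in V$, every class meets both $I$ and its complement. Letting $w\to\infty$ gives $u(0)=u(\infty)$. A Möbius transformation makes this common value $\infty$. Then

$$P^{-1}(\infty)=u(\{0,\infty\})=\{\infty\}.$$

So $P$ is a polynomial, $u$ is a Laurent polynomial, and $m'\le m$.

Conversely, a decomposition of degree $m$ gives a $\Pi$-invariant partition of the roots into $m$ sets. Each set has $b/m$ indices in $I$ and $a/m$ outside it. The vector $\delta$ sums to zero on each set, so $\dim V\le N-m$. Thus $m'=m$.

*The spanning property.* The space $E$ is stable under $D$ and has dimension $N-m$ over $\mathbb C(f)$. For $0\ne\varphi\in E$, consider the vectors $\alpha\in\mathbb C^N$ such that $\sum_i\alpha_i\varphi(z_i(w))\equiv0$. They form a proper $\Pi$-invariant subspace. It contains the indicators of the classes, which span a complement of $V$. It therefore does not contain $V$, and so meets $V$ trivially.

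Hence the functions $\varphi(z_i(w))$ span a space of dimension at least $N-m$. A $\mathbb C(f)$-linear relation among $\varphi,\dots,D^{N-m-1}\varphi$ would give a linear differential equation of order less than $N-m$ satisfied by all of them. This is impossible. ∎

### A.2. A module of dimension $\rho$

Let $A=\mathbb C[z,z^{-1}]$. With primes denoting $z$-derivatives, set

$$\mathcal H=A[\lambda]\big/\{R'+\lambda f'R:\ R\in A[\lambda]\},\qquad \nabla=\partial_\lambda+f .$$

The operator $\nabla$ commutes with $\partial_z+\lambda f'$, so it acts on $\mathcal H$. Define $\Phi:\mathcal H\to\mathbb C(z)$ by

$$\Phi\Big(\sum_{j=0}^J\lambda^j\varphi_j\Big)=\sum_{j=0}^J(-D)^j\frac{\varphi_j}{f'}.$$

This kills the relations. Since $Df=1$, it satisfies

$$\Phi(\lambda\omega)=-D\Phi(\omega),\qquad \Phi(\nabla\omega)=f\,\Phi(\omega). \tag{4}$$

*The map $\Phi$ is injective.* Suppose that the displayed sum vanishes. The case $J=0$ is clear, so let $J\ge1$. At a zero of $f'$ of order $e-1$, the terms with $j<J$ have poles of order at most $Je-1$. If $\varphi_J/f'$ had a pole there, the last term would have a pole of order at least $Je+1$. Hence $\varphi_J=f'R$ with $R\in A$. Now $\lambda^J\varphi_J\equiv-\lambda^{J-1}R'$, and induction on $J$ applies.

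*Splitting by the trace.* The projection $\pi=\frac mN\operatorname{Tr}:\mathbb C(z)\to\mathbb C(u)$ commutes with $D$ and with multiplication by $f$. For $\varphi\in A$, consider the rational function

$$x\longmapsto\sum_{u(z)=x}\frac{\varphi(z)}{u'(z)}=\frac1{2\pi i}\int\frac{\varphi(z)\,\mathrm dz}{u(z)-x},$$

where the integral is over the boundary of a sufficiently wide annulus. The integral shows that this function has no finite pole, so it is a polynomial. Consequently $\pi(\varphi/f')=Q(u)u'/f'$ for some polynomial $Q$. It follows that

$$\mathcal H=\mathcal H_1\oplus\mathcal H_2,$$

where $\mathcal H_1$ is the image of $\mathbb C[\lambda,u]\,u'$ and $\mathcal H_2=\Phi^{-1}(E)$. Both summands are stable under $\lambda$ and $\nabla$. Extending scalars to $\mathbb C(\lambda)$ gives differential modules $H=H_1\oplus H_2$.

*Dimensions.* Call the difference between the extreme exponents of a Laurent polynomial its width. The map $R\mapsto R'+\lambda f'R$ increases width by exactly $N$. Eliminating extreme terms shows that any $N$ consecutive monomials form a basis of $H$. The elimination has coefficients in $\mathbb C[1/\lambda]$, so the only finite singularity of $H$ is $\lambda=0$.

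The relations with $R\in\mathbb C[u]$ show that the elements $u^ju'$, for $0\le j\le m-2$, span $H_1$. A nontrivial combination of them has width less than $N$, so it is not a relation. Hence $\dim H_1=m-1$ and $\dim H_2=\rho$.

### A.3. Simplicity

A *solution* of $H$ is a $\mathbb C(\lambda)$-linear map $s$, with values in the meromorphic germs at $\lambda=-1$, such that $s\nabla=\partial_\lambda s$. One solution is

$$s_0(\varphi)=\frac1{2\pi i}\oint\varphi\,e^{\lambda f}\,\mathrm dz .$$

It vanishes on $H_1$, because $Q(u)e^{\lambda P(u)}u'$ has a single-valued primitive. Hence $s_0(H_2)=M$.

Suppose that $H_2$ has a nonzero proper submodule $S$. Choose $\omega\in\mathcal H_2$ with nonzero image in $S$. For any $\eta\in\mathcal H_2$, Lemma 6 gives polynomials $Q\ne0$ and $Q_j$ such that

$$Q(f)\,\Phi(\eta)=\sum_jQ_j(f)\,D^j\Phi(\omega).$$

By (4) and injectivity, $Q(\nabla)\eta\in S$.

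Take a nonzero solution $s$ that vanishes on $H_1\oplus S$. Each function $x_n=s(z^{-n-1})$ then satisfies a linear equation with constant coefficients. It is therefore an exponential polynomial, and in particular entire. The definition of $H$ gives

$$nx_n=\lambda\sum_kkc_kx_{n-k},\qquad \partial_\lambda x_n=\sum_kc_k(x_{n-k}-x_n).$$

The first identity forces $x_n(0)=0$ for $n\ne0$. The second then determines all Taylor coefficients, so $x_n=x_0(0)\,y_n$. Since $s\ne0$, the function $y_0$ is an exponential polynomial.

However, the local limit theorem gives $y_0(\lambda)\sim(2\pi f''(1)\lambda)^{-1/2}$ as $\lambda\to+\infty$. The Laplace transform of $y_0$ is thus asymptotic to a positive multiple of $w^{-1/2}$ as $w\downarrow0$, and cannot be rational. This contradiction shows that $H_2$ is simple. Therefore $s_0:H_2\to M$ is an isomorphism.

### A.4. Monodromy at zero intensity

Let $T$ be the monodromy around $\lambda=0$ on the $N$-dimensional solution space of $H$. Clearly $Ts_0=s_0$.

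Near $z=\infty$, write $f=\tau^a$ and expand $\varphi\,\mathrm dz=\sum_l\alpha_l(\varphi)\tau^{l-1}\mathrm d\tau$. For $1\le j<a$, put

$$s_j(\varphi)=\sum_{l\equiv j\ (\mathrm{mod}\ a)}\alpha_l(\varphi)\,\frac{\lambda^{-l/a}}{\Gamma(1-l/a)} .$$

The indices $l$ are bounded above and the coefficients grow at most geometrically, so the series converges. The identity $\Gamma(1-x)=-x\Gamma(-x)$ shows term by term that $s_j$ kills the relations and that $s_j(f\varphi)=\partial_\lambda s_j(\varphi)$. Thus $s_j$ is a solution, with $T$-eigenvalue $e^{-2\pi ij/a}$.

The same construction at $z=0$ gives solutions $\tilde s_j$, for $1\le j<b$, with eigenvalues $e^{-2\pi ij/b}$.

As $\lambda\to0$, the function $s_j(z^{j-1})$ is unbounded, whereas every $\tilde s_{j'}(z^{j-1})$ tends to zero. The monomial $z^{-j'-1}$ reverses these roles. So all these solutions are nonzero, and two that share an eigenvalue are independent. Together with $s_0$, they give $N-1$ independent solutions fixed by $T^{ab}$.

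For $\lambda<0$ there is one more solution,

$$s_*(\varphi)=\int_0^\infty\varphi\,e^{\lambda f}\,\mathrm dz .$$

When $\arg\lambda$ increases by $\theta$, we continue it by turning the end of the path at infinity through $-\theta/a$ and the end at zero through $\theta/b$. At $\theta=2\pi ab$, the path has acquired $a+b$ clockwise turns. Hence

$$T^{ab}s_*=s_*-2\pi iN\,s_0 .$$

Thus $\nu=T^{ab}-1$ has image $\mathbb Cs_0$ and square zero.

The solution space is the direct sum of the $T$-stable solution spaces of $H_1$ and $H_2$. Call the second one $W$. Since $s_0\in W$, the map $\nu$ vanishes on the first summand and has rank one on $W$.

### A.5. The Galois group

The Galois group $G\subset GL(W)$ acts irreducibly by A.3. It contains $T$, so its identity component $G^\circ$ contains $1+\mathbb C\nu$.

The fixed field of $\langle T\rangle G^\circ$ consists of algebraic functions that are single-valued and meromorphic on $\mathbb C\setminus\{0\}$. Such functions are rational. Hence $G=\langle T\rangle G^\circ$.

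By Clifford's theorem, $W$ is a direct sum of simple $G^\circ$-modules. The map $\nu$ is nonzero on one of them, say $W'$. Then $W'$ contains $s_0$ and is generated by it under $G^\circ$. Since $T$ fixes $s_0$ and normalizes $G^\circ$, it preserves $W'$. Thus $W'=W$.

So $\operatorname{Lie}G$ acts irreducibly and contains $\nu$. The Fact completes the proof. ∎

## Appendix B. Proof of Proposition 2

Let $\mathfrak s$ be the derived algebra in Proposition 1. We include a proof of the following classical bound.

**Lemma 7.** *Every proper Lie subalgebra of $\mathfrak s$ has codimension at least $\rho-1$.*

*Proof.* Let $\mathfrak h\subset\mathfrak s$ have codimension at most $\rho-2$. For a nonzero proper subspace $W'\subset W$, consider the map

$$W'\otimes(W/W')^*\to\mathfrak s^*,\qquad w\otimes\ell\mapsto\big(X\mapsto\ell(Xw)\big).$$

It kills no nonzero decomposable tensor, because $\mathfrak sw=W$ for $w\ne0$. Decomposable tensors form a closed cone of dimension $\rho-1$, so the rank of the map is at least $\rho-1$. This rank is the codimension of the stabilizer of $W'$ in $\mathfrak s$. Hence $\mathfrak h$ acts irreducibly.

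The square-zero elements of $\mathfrak s$ of rank at most one form a closed cone of dimension at least $\rho$. This cone meets $\mathfrak h$ nontrivially. Being irreducible and traceless, $\mathfrak h$ is semisimple, so by the Fact it is special linear or symplectic.

The only possible proper inclusion is $\mathfrak{sp}_\rho\subset\mathfrak{sl}_\rho$ with $\rho\ge4$. Its codimension is $(\rho+1)(\rho-2)/2>\rho-2$. Thus $\mathfrak h=\mathfrak s$. ∎

Write $F=\Pr(d\in B)$, where $B$ is a nonempty proper subset of $\mathbb Z$ and a finite union of intervals. Then

$$y:=F'=\sum_kc_k\big[\Pr(d\in B-k)-\Pr(d\in B)\big]$$

is a finite combination of the $y_n$. The taps have both signs and greatest common divisor 1, so every integer is attainable. Hence $0<F(\lambda)<1$ for $\lambda>0$, while $F(0)\in\{0,1\}$. Thus $y\ne0$. By simplicity, $y$ and its derivatives span $M$.

*Upper bound.* The function $y$ satisfies a linear equation of order $\rho$, so $y'/y$ satisfies an algebraic differential equation of order $\rho-1$. Two first-order steps then give $y$ and $F$. Hence $\kappa(F)\le\rho-1$.

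*Lower bound.* We follow the Galois group along the tower, in the spirit of [6,7]. Suppose that (1) has steps at most $\rho-2$. Shrink the disc so that it avoids 0, and realize the Picard–Vessiot field $L$ of $M$ on it. The groups $G_i=\operatorname{Gal}(LK_i/K_i)$ decrease, and

$$\dim G_i=\operatorname{trdeg}(LK_i/K_i)\ge\dim G_{i-1}-(\rho-2).$$

If $\mathfrak s\subset\operatorname{Lie}G_{i-1}$, then $\mathfrak s\cap\operatorname{Lie}G_i$ has codimension at most $\rho-2$ in $\mathfrak s$. Lemma 7 gives $\mathfrak s\subset\operatorname{Lie}G_i$. By induction, $G_J$ fixes no nonzero vector of $W$.

But $F\in K_J$ implies $M\subset K_J$, so $G_J$ fixes $s_0$. This contradiction proves (2).

Finally, the transcendence degree of the field generated by $M$ equals the dimension of the orbit $Gs_0$. This dimension is $\rho$, because $\mathfrak ss_0=W$. Every basis of $M$ is therefore algebraically independent. ∎

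## Appendix C. Proof of Proposition 3

We adapt the counting argument of Ritt and Gourin [13].

Some positive tap and some negative tap have an irrational ratio. Their nonnegative integer combinations are dense in $\mathbb R$, so the functions $F_t$ are pairwise distinct. Moreover,

$$F_t(\lambda)=e^{-\lambda\sum_kc_k}\sum_{n\ge0}\frac{\lambda^n}{n!}\sum_{k_1+\dots+k_n\ge t}c_{k_1}\cdots c_{k_n}.$$

Each Taylor coefficient lies in the countable field $\mathbb K$ generated over $\mathbb Q$ by the $c_k$. Each is also a left-continuous step function of $t$.

Suppose that $F\in\mathbb K[[\lambda]]$ satisfies a nontrivial equation $Q(\lambda,F,\dots,F^{(r)})=0$. The conditions on the coefficients of $Q$ are linear over $\mathbb K$, so we may take $Q$ over $\mathbb K$. Choose it of least order, and then of least degree in the highest derivative. Its linearization $\mathcal L$ at $F$ is then a nonzero differential operator. Consequently there are an integer $e$ and a nonzero polynomial $\chi$ such that

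$$\mathcal L(\lambda^n)=\chi(n)\lambda^{n+e}+O(\lambda^{n+e+1}).$$

Substitute $F+\epsilon$ into $Q$, where $\epsilon$ vanishes to order exactly $n$. The result is $\mathcal L\epsilon+O(\lambda^{2(n-r)})$, which is nonzero for all large $n$. So $F$ is determined by $Q$ and finitely many Taylor coefficients. There are only countably many such data, which proves part 1.

For part 2, let $t_j\uparrow t$ with $t_j\in Z_B$. Normalize the corresponding polynomials to unit norm and take a convergent subsequence. Each Taylor coefficient of $F_{t_j}$ eventually equals that of $F_t$, so the limit polynomial annihilates $F_t$. Thus $t\in Z_B$. If $Z_B$ were dense in an open interval, it would contain that interval, contrary to part 1. ∎

## Appendix D. Proof of Proposition 4

Comparing exponential factors with those of hypergeometric equations is the strategy of Fresán and Jossen [9]. We use it in the adjoint representation, which avoids the classification of hypergeometric Galois groups.

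At a fixed place above $\lambda=\infty$, the formal solutions of a differential module have exponential factors $e^{Q(\lambda)}$, where $Q$ is a polynomial in a root of $\lambda$ [10, Chapter 3]. Call the coefficient of $\lambda^1$ in $Q$ a *rate*. We use three standard properties:

- In an exact sequence, the rates of the middle term are those of the outer terms, with multiplicity.
- The rates of $\operatorname{End}X$ are the differences of the rates of $X$.
- A system with matrix $A_0+O(1/\lambda)$ has the eigenvalues of $A_0$ as its rates.

*Rates of $M$.* In $H$ we have $f'R\equiv-R'/\lambda$. So $A_0$ is multiplication by $f$ on $A/(f')$, and a value $c$ occurs as a rate of $H$ with multiplicity $N-\#f^{-1}(c)$. Likewise, it occurs in $H_1$ with multiplicity $m-\#P^{-1}(c)$. The first number is at least $N/m\ge2$ times the second. Hence every critical value of $f$ is a rate of $M$.

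It follows that every nonzero difference of critical values is a rate of the module corresponding to $\mathfrak s\subset\operatorname{End}W$. For $\mathfrak{sl}$ this is immediate. For $\mathfrak{sp}$, it holds because the rates of an exterior square occur among those of the symmetric square.

*Hypergeometric rates.* The equation of ${}_pF_q(x)$ is Fuchsian if $p=q+1$. Otherwise its only irregular point is infinity, where the exponential factors are $1$ and $\exp(k\zeta^jx^{1/k})$, with $k=q+1-p$ and $\zeta=e^{2\pi i/k}$. After an algebraic substitution $x=x(\lambda)$, all rates therefore lie in $\gamma\,\mathbb Z[\zeta]$ for a single complex number $\gamma$.

*Comparison.* Let $X_1,\dots,X_n$ be the hypergeometric modules involved in $K$. Work over a finite extension of $\mathbb C(\lambda)$ that contains the algebraic functions used and makes the Galois group of $M\oplus\bigoplus_iX_i$ connected. Its Lie algebra $\mathfrak g$ maps onto $\operatorname{Lie}G$, which is $\mathfrak s$ or $\mathfrak s\oplus\mathbb C$. Hence $\mathfrak g$ maps onto $\mathfrak s$.

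Let $\mathfrak k_i$ be the kernel of the action of $\mathfrak g$ on the solutions of $X_i$. Its image in the simple algebra $\mathfrak s$ is either 0 or $\mathfrak s$.

Suppose that every $\mathfrak k_i$ maps onto $\mathfrak s$. Then so does $[\mathfrak k_1,[\mathfrak k_2,\dots]]\subset\bigcap_i\mathfrak k_i$. The Galois Lie algebra of $M$ over the Picard–Vessiot field of $\bigoplus_iX_i$ therefore still contains $\mathfrak s$. The lower-bound argument of Appendix B, started from that field, contradicts the hypothesis on $F$.

So some $\mathfrak k_i$ maps to zero. The representation $\mathfrak s$ is then a quotient of $\mathfrak g/\mathfrak k_i$, and its module is a subquotient of $\operatorname{End}X_i$. All differences of critical values lie in one set $\gamma\,\mathbb Z[\zeta]$, and their ratios lie in $\mathbb Q(\zeta)$.

*Bi-Haar.* The critical points of (3) are the roots of

$$4z^{16}+z^9-z^7-4 .$$

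They include $\pm1$, with $f(1)=0$ and $f(-1)=-8$. If the cyclotomic condition held, every critical value would thus lie in a cyclotomic field.

Fix a 2-adic valuation of $\overline{\mathbb Q}$ with $v(2)=1$. The Newton polygon has vertices $(0,2)$, $(7,0)$, $(9,0)$ and $(16,2)$, so some root $\xi$ has $v(\xi)=-2/7$. By (3), $v(f(\xi))=-16/7$. But the ramification index of 2 in a cyclotomic field is a power of 2. Hence $f(\xi)$ lies in no cyclotomic field. ∎
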